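# The Round Complexity of Private Federated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) is invariant under invertible linear maps of either view. Federated CCA methods, however, either iterate to whiten the data or regularize the conditioning away. We determine how much interaction is needed when the server is untrusted and every record must be $(\varepsilon,\delta)$-differentially private. Take Gaussian views of dimension $d$ and condition number at most $\kappa$, polynomially many clients with $n$ records each, and $\Lambda=\log\kappa/\log d$. The optimal number of rounds is $\Theta(\Lambda)$ if $n\le d-2$, and $\Theta(\log 2\Lambda)$ if $d\le n\le d^{1-\Omega(1)}/\varepsilon$. It is one if $n\ge\tilde\Omega(d/\varepsilon)$. In the first two regimes, a single round requires a number of clients that grows as a power of $\kappa$. In the third, one message of $4d$ numbers per client gives a relative sub-optimality of $\tilde O(d/(Mn)+d^2/(Mn^2\varepsilon^2))$ with $M$ clients, for every $\kappa$. The lower bounds allow arbitrary messages, unlimited computation and reuse of data. Their main tool is an uncertainty principle on the group of triangular whitening maps.

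## 1 INTRODUCTION

CCA finds the most correlated linear features of two views of the same data. In horizontal federated learning the records stay with their clients, and all that the server sees must be differentially private. Every round of interaction forces the system to synchronize, so the number of rounds is a basic measure of cost.

Let $x,y\in\mathbb R^d$ have covariances $C_{xx},C_{yy}$ and cross-covariance $C_{xy}$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. We score a pair of directions by its relative sub-optimality
$$\mathcal L(\phi,\psi):=1-\frac{\operatorname{corr}(\phi^\top x,\psi^\top y)}{\rho_1}. \tag{1}$$
An invertible change of coordinates in either view leaves this problem unchanged. Conditioning therefore has no effect on the accuracy of centralized sample CCA.

Federated solvers lose this invariance. FedCCA (Luo et al., 2026) inverts the covariances by a truncated von Neumann series and pays in interaction for each term. It also rescales the data until the regularized covariances have condition number below two. This leaves a basic question: can private clients compute unregularized CCA in a fixed number of rounds, or must the depth of every protocol grow with the condition number?

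We answer this question for the leading canonical pair of Gaussian data. The answer changes at two values of the local sample size, $n\approx d$ and $n\approx d/\varepsilon$. Our contributions are as follows:

- **Large clients**: *one round suffices.* An affine-equivariant protocol sends $4d$ numbers per client. Its error does not depend on $\kappa$ and decreases as $1/M$.
- **Intermediate clients**: *the depth is doubly logarithmic in $\kappa$.* We give a doubling protocol and a matching lower bound. The lower bound holds even when each client could solve the problem accurately from its own data, were it not for privacy.
- **Small clients**: *the depth is logarithmic in $\kappa$.* Iterated preconditioning is optimal. The lower bound applies even to deciding whether the views are correlated at all.

## 2 RELATED WORK

**Distributed CCA.** Lv et al. (2020) aggregate local solutions in one round. Chen and Zhu (2024) note that this approach is biased and transmits full covariance matrices, and they use several rounds instead. Imtiaz and Sarwate (2019) perturb covariance matrices, while Luo et al. (2026) perturb matrix–vector products. For distributed PCA, Garber et al. (2017) align signs before averaging, and Fan et al. (2019) obtain unbiasedness from sign symmetry. We use both ideas. Optimal private federated rates are known for spiked PCA (Li, Cai, Xia and Zhang, 2024) and for well-conditioned regression (Li, Tian, Feng and Yu, 2024).

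**Conditioning and privacy.** Recursive private preconditioning is due to Kamath et al. (2019), and our upper bound for small clients is a direct version of it. A trusted curator can avoid all dependence on $\kappa$ (Kamath et al., 2022; Brown et al., 2024). Our local mechanism follows the test, project and perturb design of Brown et al. (2021). Chen et al. (2025) study the sample complexity of locally private regression under ill-conditioned designs. Alabi et al. (2023) ask what Gaussian estimation costs without a trusted curator.

**Interaction.** A Gaussian location parameter can be found in one locally private round (Joseph et al., 2019). Learning large-margin linear classifiers under local privacy requires interaction (Dagan and Feldman, 2020).

**Our contribution.** We know of no earlier lower bound on the rounds of private federated CCA. Our bounds match up to constants in each of the three regimes. The use of Heisenberg subgroups in the intermediate regime is inspired by proofs of Kazhdan's property (T) (Shalom, 1999; Ershov and Jaikin-Zapirain, 2010), but we use no theorem from that literature.

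## 3 PRELIMINARIES

**Data.** Let $\mathcal P_\kappa$ be the set of centered Gaussian laws of $(x,y)\in\mathbb R^d\times\mathbb R^d$ with
$$\kappa^{-1}I\preceq C_{xx},C_{yy}\preceq I,\qquad \rho_1-\rho_2\ge\tfrac12 .$$
Each of $M$ clients holds $n$ independent records from one unknown law. A protocol *solves CCA on $\mathcal P_\kappa$* if, for every law in the class, its output satisfies $\mathcal L\le 1/10$ with probability at least $9/10$.

**Protocols.** In each of $R$ rounds, every client may send a message. The message can depend on its data, private coins, public coins and all messages of earlier rounds. Messages have densities with respect to fixed $\sigma$-finite measures, which covers bit strings and noisy real vectors of any length. The transcript $\pi$ consists of the public coins and all messages, and it determines the output.

The protocol is *private* if replacing any one record gives
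$$\Pr(\pi\in S)\le e^\varepsilon\Pr(\pi'\in S)+\delta\quad\text{for all }S.$$
No separate budget is imposed on individual rounds.

**Conventions.** The letters $c,C$ denote positive absolute constants, $d$ is sufficiently large, and $\varepsilon\le1$. Except in Theorem 2, we assume
$$\varepsilon\ge1/d,\qquad d\le\kappa\le2^d,\qquad\text{and write}\quad\Lambda:=\log\kappa/\log d .$$

## 4 METHOD

### 4.1 Round complexity

Let $R^*$ be the least number of rounds of a private protocol that solves CCA on $\mathcal P_\kappa$.

**Theorem 1 (Three regimes).** *Fix $\zeta>0$. Let $M=d^A$ and $\delta=d^{-A'}$, where $A$ is a sufficiently large constant and $A'$ is a sufficiently large constant depending on $A$ and $\zeta$. Then*
$$R^*=\begin{cases}\Theta(\Lambda)&\text{if } 1\le n\le d-2,\\[2pt] \Theta(\log2\Lambda)&\text{if } d\le n\le d^{1-\zeta}/\varepsilon,\\[2pt] 1&\text{if } n\ge C'd\,(\log d)^{5/2}/\varepsilon .\end{cases}$$
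*Here $C'$ and the implied constants depend only on $A,A',\zeta$.*

Theorem 1 follows from the four theorems below, which are proved in the supplement.

### 4.2 One round for large clients

The server does not know the geometry in which local solutions are close to each other. Each client therefore sends both its canonical weights and their loadings. The inner product of a weight vector with a loading vector does not depend on the coordinates, so it can be used to align signs.

For a dataset, form the sample matrices
$$A=\begin{pmatrix}0&\hat C_{xy}\\ \hat C_{yx}&0\end{pmatrix},\qquad B=\begin{pmatrix}\hat C_{xx}&0\\0&\hat C_{yy}\end{pmatrix}.$$
Let $w=(\hat\phi,\hat\psi)$ be the top generalized eigenvector of $(A,B)$, with $w^\top Bw=1$. A *release* is the pair
$$(p,q)=s\,\big(w+\tau B^{-1/2}g,\ \ Bw+\tau B^{1/2}g'\big),\qquad \tau=\frac1{50\sqrt d}, \tag{2}$$
where $s$ is a uniform sign and $g,g'$ are independent standard Gaussian vectors. To *align and average* pairs $(p_j,q_j)$, multiply each by $\operatorname{sign}\langle p_j,q_1\rangle$ and take the mean.

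**Algorithm 1** One-round CCA

1. Set $\ell=\log(Mnd/\delta)$, $n_0=\lceil C_1d\ell^2\rceil$ and $J=\min\{n,\lfloor c\,\varepsilon^2n^2/(n_0^2\ell)\rfloor\}$.
2. Each client draws $J$ independent uniform subsets of $n_0$ records. It computes a release from each, using the safeguard of Appendix A.1.
3. Each client aligns and averages its releases and sends the resulting pair.
4. The server aligns and averages the $M$ pairs and returns the first component as $(\phi,\psi)$.

**Theorem 2 (One round).** *Suppose $\ell\le\sqrt d$ and $n\ge Cd\ell^{5/2}/\varepsilon$. Algorithm 1 is private. For every $\kappa$ and every law in $\mathcal P_\kappa$, with probability at least $9/10$,*
$$\mathcal L(\phi,\psi)\le C\left(\frac{d\ell^2}{Mn}+\frac{d^2\ell^5}{Mn^2\varepsilon^2}\right).$$

Up to logarithms, the first term is the error of pooled non-private CCA. No bias term remains as $M$ grows.

### 4.3 Whitening by doubling

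A client with $n\ge d$ records can sample the residual of any group of coordinates given all earlier coordinates. Disjoint groups can thus be whitened in parallel and then merged.

**Algorithm 2** Whitening one view

1. Apply a public Gaussian matrix, and estimate the variance of each coordinate given the earlier ones.
2. Cut the coordinates into $O(\Lambda)$ intervals of comparable conditional variance. Whiten the conditional covariance of each interval.
3. Merge adjacent intervals along a balanced binary tree. At each merge, learn the regression matrix between the two intervals coarsely, and whiten again.

**Theorem 3 (Upper bounds).** *There are private protocols with $\delta=0$ and $d^C$ clients that solve CCA on $\mathcal P_\kappa$ in $O(\Lambda)$ rounds for every $n\ge1$, and in $O(\log2\Lambda)$ rounds for $n\ge d$.*

### 4.4 Lower bounds

**Theorem 4 (Small clients).** *Let $n\le d-2$ and $\delta\le(Md)^{-C}$. Every private protocol that solves CCA on $\mathcal P_\kappa$ has*
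$$R\ge c\,\frac{\log\kappa}{\log(Md)} .$$
*The same bound holds for distinguishing, with error at most $1/10$, laws in $\mathcal P_\kappa$ from independent Gaussian views whose covariances obey the same bounds.*

**Theorem 5 (Intermediate clients).** *Let $n\ge d$, and set*
$$u:=\Big(\frac d{n\varepsilon}\Big)^{1/21},\qquad L:=\Big\lceil C\,\frac{\log(Md)}{\log u}\Big\rceil .$$
*Suppose $u\ge\log^3d$ and $\delta\le d^{-CL}$. Every private protocol that solves CCA on $\mathcal P_\kappa$ has*
$$L^R>\min\{\Lambda/33,\ \sqrt u\}.$$

Under these bounds on $\delta$, a single round needs $Md\ge\kappa^{\Omega(1)}$ when $n\le d-2$. The same holds when $d\le n\le d^{1-\zeta}/\varepsilon$ and $\log\kappa\le d^{\zeta/50}$. Since $u$ may be polylogarithmic, Theorems 2 and 5 also locate the one-round threshold at $d/\varepsilon$ up to polylogarithmic factors, for $\delta=\exp(-\log^2d)$.

**Idea of Theorem 5.** Write $x=g\xi$ with $g$ block unitriangular, and view the law of a message as a function of $g$. Privacy limits the frequency of this function along each shear to about $n\varepsilon$. A shear between distant blocks is a commutator of two shorter shears, and the commutator can pass through any of roughly $d$ intermediate directions. An uncertainty principle then bounds its frequency by the product of the two shorter frequencies divided by roughly $d$. When $n\varepsilon\ll d$, the frequencies decay geometrically with the distance between blocks. One round can therefore widen the known band of $g$ by only a constant factor.

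**Proof of Theorem 1.** The upper bounds are Theorems 2 and 3. In Theorem 2 we discard surplus records, so that $\ell=O(\log d)$. Theorem 4 gives the first lower bound. In the second regime $u\ge d^{\zeta/21}$, so $L=O(1)$. Since $\Lambda\le d$ and $R\ge1$, Theorem 5 gives $R=\Omega(\log2\Lambda)$. □

## 5 CONCLUSION

The depth of private federated CCA is set by the condition number and the size of a single client. Interaction is unnecessary once a client has about $d/\varepsilon$ records. Below that size, no polynomial number of clients removes it. Below $d$ records per client, the required depth is exponentially larger.

**Limitations.** We treat Gaussian records, identically distributed clients and one canonical pair with a constant gap. The value $n=d-1$ is open, as is the exact depth in the window just below $d/\varepsilon$. The polynomial exponents are not optimized, and we report no experiments. The safeguard in Algorithm 1 is efficient on typical data, but we do not bound its running time on atypical data.

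---

# Supplementary Materials

## A PROOF OF THEOREM 2

### A.1 Safeguard and privacy

Call a dataset of $n_0$ records $z_j=(x_j,y_j)$ *good* if $B\succ0$, its sample correlations satisfy $\hat\rho_1-\hat\rho_2\ge1/4$, and for all $j$,
$$z_j^\top B^{-1}z_j\le10d,\qquad |\langle\hat\phi,x_j\rangle|+|\langle\hat\psi,y_j\rangle|\le C_0\sqrt\ell . \tag{3}$$
We choose $C_0$ large, and then $C_1$ large.

The safeguard adds Laplace noise of scale $2$ to the Hamming distance from the good set. If the result exceeds $20\ell$, it returns a failure symbol, which is ignored in the averaging. Otherwise it draws (2) from a nearest good dataset.

**Lemma 1.** *The safeguarded release is $(1,e^{-\ell})$-differentially private.*

*Proof.* Take two good datasets that differ in at most $h=80\ell+3$ records. Let $(A_0,B_0)$ be formed from their common records, still with divisor $n_0$, and let $w_0$ be its normalized top eigenvector. Let $(A,B,w)$ belong to either dataset.

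By (3), both $B^{-1/2}(A-A_0)B^{-1/2}$ and $B^{-1/2}(B-B_0)B^{-1/2}$ have trace norm at most $10hd/n_0\le C/(C_1\ell)$. By Courant–Fischer, every eigenvalue of $(A_0,B_0)$ other than the first is at most $\hat\rho_1-1/8$. Again by (3),
$$\|(A-A_0)w\|_{B^{-1}}+\|(B-B_0)w\|_{B^{-1}}\le\frac{Ch\sqrt{d\ell}}{n_0}=:\vartheta .$$
Thus $\|(A_0-\hat\rho_1B_0)w\|_{B_0^{-1}}\le C\vartheta$ and $|w^\top B_0w-1|\le\vartheta$. Expanding $w$ in the eigenbasis of $(A_0,B_0)$ gives, for a suitable sign of $w$,
$$\|w-w_0\|_{B_0}+\|Bw-B_0w_0\|_{B_0^{-1}}\le C\vartheta .$$

Hence the two Gaussians in (2) have means at Mahalanobis distance at most $C\vartheta/\tau\le C/(C_1\sqrt\ell)$. Their covariances differ by at most $C/(C_1\ell)$ in relative trace norm. Their log-likelihood ratio is a quadratic polynomial in a standard Gaussian vector, with linear and quadratic parts of these sizes. By the Gaussian and Hanson–Wright tail bounds, it exceeds $1/2$ with probability at most $e^{-10\ell}$. Mixing over the sign $s$ preserves this indistinguishability.

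Now take neighboring inputs. The test is $1/2$-private. If either input is at distance more than $40\ell+1$ from the good set, each passes with probability at most $e^{-10\ell}$. Otherwise their nearest good datasets differ in at most $h$ records, and the comparison above applies. □

Subsampling makes each release $(2n_0/n,e^{-\ell})$-private (Balle et al., 2018). By advanced composition (Dwork et al., 2010), $J$ mechanisms with parameters $(\varepsilon_0,\delta_0)$ together have parameters
$$\Big(\varepsilon_0\sqrt{2J\log(2/\delta)}+J\varepsilon_0(e^{\varepsilon_0}-1),\ \ J\delta_0+\delta/2\Big).$$
Our choice of $J$ makes these at most $(\varepsilon,\delta)$, and the assumption on $n$ gives $J\ge1$.

### A.2 Accuracy

Under a block-diagonal change of variables $z\mapsto Tz$, the release (2) changes in law to $(T^{-\top}p,Tq)$. Goodness, alignment and loss are unchanged. We may therefore assume $C_{xx}=C_{yy}=I$ and $C_{xy}=\operatorname{diag}(\rho_j)$. Put $w^*=(e_1,e_1)/\sqrt2$.

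For one subsample, the following statements hold with probability at least $1-e^{-5\ell}$:

- The sample covariance is within a small constant of its mean, and $\|z_j\|^2\le8d$ for all $j$.
- The second condition in (3) holds. Indeed, the vectors $(\langle\hat\phi,x_j\rangle)_j$ and $(\langle\hat\psi,y_j\rangle)_j$ have norm at most $\sqrt{n_0}$, and up to sign their laws are rotation invariant.
- The subsample is good and passes the test.
- For some sign $\sigma$, both $\sigma p$ and $\sigma q$ are within $1/10$ of $w^*$.

There are at most $Mn\le e^\ell$ releases, so with high probability these statements hold for all of them. Then every alignment is correct, and up to a global sign the output is the mean of the vectors $\sigma p$.

For each release, let $X$ be the vector $\sigma p$ with the first coordinate of each view deleted. Set $X=0$ if one of the statements above fails for that release. Negating all but the first coordinate in both views preserves the data law and sends $X$ to $-X$. Hence $\mathbb EX=0$, and $\|X\|\le1/10$.

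If two samples of size $n_0$ share $k$ points, a centered symmetric statistic of them has covariance at most $k/n_0$ times its variance (Hoeffding, 1948). Two subsets drawn by one client share $n_0^2/n$ records on average, and different clients are independent. The overall mean $\bar X$ therefore satisfies
$$\mathbb E\|\bar X\|^2\le\frac1M\Big(\frac1J+\frac{n_0}n\Big).$$

The first coordinates of $\phi$ and $\psi$ have the same sign and exceed $1/2$ in absolute value. So the angles $\alpha,\alpha'$ of these vectors to the first axis are at most $2\|\bar X\|$. Finally,
$$\operatorname{corr}(\phi^\top x,\psi^\top y)\ge\rho_1\cos\alpha\cos\alpha'-\rho_2\sin\alpha\sin\alpha'\ge\rho_1\cos(\alpha+\alpha').$$
Thus $\mathcal L\le8\|\bar X\|^2$, and Markov's inequality completes the proof. □

## B PROOF OF THEOREM 3

### B.1 Three operations

Each call below uses $d^{O(1)}$ fresh clients and one round, and fails with probability $O(d^{-10})$. We make $O(d^3)$ calls in all.

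**Means.** With Laplace noise, polynomially many statistics of polynomial magnitude can be estimated to any fixed inverse-polynomial accuracy.

**Whitening.** Suppose each client can draw from $N(0,S)$, where $sI\preceq S\preceq I$. Clip the coordinates at $d$ and estimate $S$ by a symmetric $\hat S$ with error at most $1/(2d)$. The map $(\hat S+I/(2d))^{-1/2}$ produces a covariance with eigenvalues in $[s',1]$, where $1/s'=1+1/(ds)$. After $O(1+\log(1/s)/\log d)$ calls the eigenvalues lie in $[1/2,1]$, and we call the vector *whitened*.

**Location.** Suppose $|\mu|\le2^{Cd}$ and each client can compute an estimate within $d^2$ of $\mu$ with probability at least $2/3$. Choose a public grid of width $d^{12}$ with a uniform offset. Except with probability $2d^{-10}$, all such estimates lie in the cell of $\mu$. Estimate the mean of each of the $O(d)$ bits of the clipped cell index, and take majorities. This locates $\mu$ within $d^{12}$.

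Once both views are whitened, one more round estimates their joint covariance within $1/d$. The top canonical pair of the estimate has loss $O(1/d)$. Whitening directly from $s=1/\kappa$ proves the bound $O(\Lambda)$.

### B.2 Doubling

Let $n\ge d$. The first $j$ rows of a client's $d\times n$ data matrix have a null space of dimension $n-j$. Multiply the other rows by an orthonormal basis of this space. The result consists of $n-j$ independent samples from $N(0,\operatorname{Cov}(x_{>j}\mid x_{\le j}))$.

**Initial intervals.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C_{xx}$. After the public Gaussian map, $x=G\operatorname{diag}(\sqrt{\lambda_j})\,\xi$, with $G$ and $\xi$ standard Gaussian. A $j\times j$ standard Gaussian matrix has $\Pr(\sigma_{\min}\le t/\sqrt j)\le Ct$ (Edelman, 1988). Thus, with probability $1-o(1)$, we have $\|G\|\le3\sqrt d$, and every leading square block of $G$ has $\sigma_{\min}\ge d^{-2}$. On this event, for $j<k$,
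$$d^{-C}\lambda_kI\preceq\operatorname{Cov}(x_{j+1},\dots,x_k\mid x_{\le j})\preceq d^C\lambda_{j+1}I. \tag{4}$$
For the lower bound, $\operatorname{Cov}(x_{\le k})\succeq d^{-4}\lambda_kI$, and Schur complements keep this bound. For the upper bound, partition $G$ at $j$ and use the predictor $G_{21}G_{11}^{-1}x_{\le j}$. Its residual is $(G_{22}-G_{21}G_{11}^{-1}G_{12})(\sqrt{\lambda_i}\xi_i)_{i>j}$.

In one round, estimate each $\operatorname{Var}(x_j\mid x_{<j})$ within a constant factor. It suffices to estimate the probability that the absolute residual lies below each of $O(d)$ dyadic thresholds. Call the estimates $v_j$, and cut the coordinates into the intervals on which $\lfloor\log_d\min_{i\le j}v_i\rfloor$ is constant.

By (4) there are $O(\Lambda)$ intervals. The conditional covariance of each has eigenvalues within a factor $d^C$ of a known number. We whiten all of them in parallel in $O(1)$ rounds.

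**Merging.** Let $x',x''$ be the residuals of two adjacent intervals given all coordinates before the first. Suppose $P'$ whitens $\operatorname{Cov}(x')$ and $P''$ whitens $\operatorname{Cov}(x''\mid x')$. Then
$$P''x''=F\,P'x'+\eta,$$
where $\eta$ is whitened and independent of $x'$, and $\|F\|\le2^{Cd}$.

Each client has at least $\dim x'$ samples of this model. Solving for $F$ from exactly that many gives error at most $d^2$ with probability at least $2/3$, by the bound on $\sigma_{\min}$. The location operation, applied to every entry, yields $\tilde F$ with $\|\tilde F-F\|\le d^{13}$.

The vector $(P'x',\,P''x''-\tilde FP'x')$ then has covariance eigenvalues in $[d^{-C},d^C]$, so it can be whitened in $O(1)$ rounds. A balanced merge tree has depth $O(\log2\Lambda)$. □

## C ROUND ELIMINATION

For a parameter $\theta$ specifying the law of a record, let $\mathcal A(\theta)$ be the output law of a mechanism $\mathcal A$ on $n$ such records. Let $\Pr_\theta$ denote probability when all clients draw from $\theta$.

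**Lemma 2.** *Let $\theta_0,\dots,\theta_R,\theta$ be jointly distributed parameters. Suppose that, for each $t\in\{1,\dots,R\}$ and every $(\varepsilon,\delta)$-private mechanism $\mathcal A$ chosen as a function of $\theta_{t-1}$,*
$$\mathbb E\,\mathrm{TV}\big(\mathcal A(\theta_t),\mathcal A(\theta)\big)\le\omega .$$
*Then, for every private $R$-round protocol and every event $S$ depending on the parameters and the transcript,*
$$\mathbb E\Pr\nolimits_\theta(S)\le e\,\mathbb E\Pr\nolimits_{\theta_R}(S)+6RM^2\omega .$$

*Proof.* The density of the first $t$ rounds factors as $\prod_ih_{i,t}(\theta)$. Here $h_{i,t}(\theta)$ is the density of client $i$'s messages, with the incoming messages held fixed, averaged over its data. Let $G_t$ be the event that
$$h_{i,t}(\theta)\le(1+1/M)\,h_{i,t}(\theta_t)\quad\text{for all }i. \tag{5}$$
The event $G_0$ always holds.

Fix $i$ and $t$. Let $\mathcal A$ run client $i$ on its input and simulate the other clients with data from $\theta_{t-1}$. It outputs the first $t-1$ rounds and client $i$'s next message. This mechanism is private, and $\mathcal A(\theta')$ has density
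$$h_{i,t}(\theta')\prod_{j\ne i}h_{j,t-1}(\theta_{t-1}).$$
Under $\mathcal A(\theta)$, inequality (5) therefore fails for $i$ with probability at most $(M+1)\,\mathrm{TV}(\mathcal A(\theta_t),\mathcal A(\theta))$.

On $G_{t-1}$, the true density of these messages is at most $(1+1/M)^M\le e$ times the density of $\mathcal A(\theta)$. Summing over $i$ and $t$, some $G_t$ fails with probability at most $eRM(M+1)\omega\le6RM^2\omega$. On $G_R$, the transcript density under $\theta$ is at most $e$ times the density under $\theta_R$. □

## D PROOF OF THEOREM 4

We may assume $R\le d$. Let $D=(Md)^{C_2}$ for a large constant $C_2$. Draw independent $g_1,\dots,g_R\sim N(0,I_{d-1})$ and a uniform unit vector $v\in\mathbb R^d$. Put $b_t=\sum_{s\le t}D^{R+1-s}g_s$. With independent standard Gaussian $z\in\mathbb R^{d-1}$, $\xi\in\mathbb R$ and $y\in\mathbb R^d$, define
$$\theta_t:\ x=(z,\ \langle b_t,z\rangle+\xi),\qquad\quad \theta:\ x=(z,\ \langle b_R,z\rangle+\xi+\langle v,y\rangle).$$
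Under $\theta$ we have $\rho_1=1/\sqrt2$ and $\rho_2=0$. Under $\theta_R$ the views are independent.

With probability $1-o(1)$ we have $1+\|b_R\|\le D^{R+1}$. In both models the eigenvalues of $C_{xx}$ then lie in $[D^{-2R-2},2D^{2R+2}]$. Suppose for contradiction that $\kappa\ge2D^{4R+4}$. After a fixed rescaling of $x$, both models obey the covariance bounds.

**One message.** Fix $t$ and put $\sigma=D^{R+1-t}$. Passing from $\theta_t$ to $\theta$ adds
$$\Delta=\langle b_R-b_t,z\rangle+\langle v,y\rangle$$
to the last coordinate, and $\mathbb E\Delta^2\le3d\sigma^2/D^2$.

Switch the $n$ records one at a time. For one switch, condition on $v$, on all $g_s$ with $s\ne t$, and on the values $(z,\xi,y,\langle g_t,z\rangle)$ of the other $n-1$ records. The remaining randomness of $g_t$ is standard Gaussian on a subspace $V$ of dimension $d-n\ge2$. The mechanism becomes a private channel $K$ of a single record.

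Let $K_0$ be the output law of $K$ at a fixed record. Define
$$f_\pi(\text{record})=\min\Big\{e^\varepsilon,\ \frac{dK(\text{record})}{dK_0}(\pi)\Big\}.$$
By privacy, $f_\pi\,dK_0$ misses at most $\delta$ of the mass of $K(\text{record})$. Let $Q_\pi(z,\xi,y,g_t)$ be the change in $f_\pi$ when $\Delta$ is added to the record, so that $|Q_\pi|\le e$. The switch changes the output law in total variation by at most
$$\delta+\mathbb E_{\pi\sim K_0}\big|\mathbb E_{z,\xi,y}Q_\pi\big| .$$

Square the inner expectation by introducing an independent copy $(z',\xi',y')$, and average over $g_t$ first. Given $\langle g_t,z'\rangle$, the primed factor is fixed. The variable $\sigma\langle g_t,z\rangle$ is still Gaussian, with standard deviation $\sigma r$, where $r$ is the length of the projection of $z$ on $V\cap z'^\perp$. Shifting it by $\Delta$ changes its law by at most $\min\{1,|\Delta|/(\sigma r)\}$ in total variation. Therefore
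$$\mathbb E_{g_t}\big(\mathbb E_{z,\xi,y}Q_\pi\big)^2\le e^2\,\mathbb E\sqrt{\frac{|\Delta|}{\sigma r}}\le e^2\Big(\frac{\mathbb E\Delta^2}{\sigma^2}\Big)^{1/4}\big(\mathbb E\,r^{-2/3}\big)^{3/4}.$$
The variable $r$ has a chi distribution with at least one degree of freedom, so $\mathbb E\,r^{-2/3}\le C$. Removing the conditioning by Jensen's inequality, Lemma 2 applies with
$$\omega=n\big(\delta+C(d/D^2)^{1/8}\big)\le\frac1{100RM^2}.$$

**Conclusion.** If $\mathcal L\le1/10$ under $\theta$, then $|\langle\psi,v\rangle|\ge0.9\|\psi\|$ and $\psi\neq0$. Under $\theta_R$ the output is independent of $v$, so this event has probability at most $2/d$. Lemma 2 gives $0.9-o(1)\le2e/d+0.06$, a contradiction.

For testing, let $S$ be the event that the protocol reports correlation. Lemma 2 gives $0.9-o(1)\le e/10+0.06$, again a contradiction. Hence $\kappa<2D^{4R+4}$. □

## E PROOF OF THEOREM 5

### E.1 Setting

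Suppose for contradiction that $B:=L^R\le\min\{\Lambda/33,\sqrt u\}$. The hypotheses imply $u\le d^{1/21}$, $n\le d^2$ and $2\le L\le\sqrt u$.

Split the coordinates of $x$ into blocks $0,\dots,B$ of size $m=\lfloor d/(B+1)\rfloor\ge d/u$. Any remaining coordinates are left untouched. Fix a unit vector $v$ in the last block. For a block lower triangular matrix $g$ with identity diagonal blocks, a record with parameter $g$ is
$$x=g(\xi+y_1v),\qquad \xi,y\sim N(0,I_d)\ \text{independent}. \tag{6}$$
Again $\rho_1=1/\sqrt2$ and $\rho_2=0$.

In Sections E.2 and E.3 we fix a subset of the blocks that contains the last one, and we renumber it consecutively. We use the following objects:

- $N$ is the group of unitriangular matrices acting on these blocks. Lebesgue measure on their entries is invariant under right multiplication.
- $E_{ij}(Y)\in N$, for $i>j$, has $Y\in\mathbb R^{m\times m}$ in block $(i,j)$ and zero in the other off-diagonal blocks.
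- $\mu$ is the density on $N$ under which all entries are independent and those of block $(i,j)$ are $N(0,d^{4(i-j)})$.
- $p_g(\pi)$ is the output density of a fixed private mechanism on $n$ records (6).

We need two published results.

**Max-information** (Rogers et al., 2016). Let a mechanism be $(\varepsilon',\delta)$-private, with $\delta<\varepsilon'\le1/2$, and let its $n$ inputs be independent. For every event, its probability under the joint law of input and output is at most $e^K$ times its probability under the product of the marginals, plus $\beta$. Here
$$K=O\big(n\varepsilon'^2+n\sqrt{\delta/\varepsilon'}\big),\qquad \beta=e^{-n\varepsilon'^2}+O\big(n\sqrt{\delta/\varepsilon'}\big).$$

**Hypercontractivity** (see O'Donnell, 2014). A polynomial $P$ of degree $k$ in standard Gaussian variables satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$.

### E.2 Privacy bounds the derivatives

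**Lemma 3.** *For all $g\in N$, $i>j$ and $0\le l\le L$,*
$$\Big(\int\big\|\nabla_Y^l\sqrt{p_{gE_{ij}(Y)}(\pi)}\,\big|_{Y=0}\big\|_F^2\,d\pi\Big)^{1/2}\le(du^{-8})^l .$$

*Proof.* Let $Z_i,Z_j\in\mathbb R^{m\times n}$ collect blocks $i$ and $j$ of the vectors $\xi$. Since $v$ is not in block $j$, the shear replaces $Z_i$ by $Z_i+YZ_j$ and changes nothing else. The likelihood ratio of the data is
$$\exp\big(\langle YZ_j,Z_i\rangle-\tfrac12\|YZ_j\|_F^2\big).$$
Its $k$-th derivative at zero is the image of the Hermite tensor $H_k(Z_i)$ under a linear map that depends on $Z_j$ and has norm $\|Z_j\|^k$. For almost every $\pi$, the mechanism's density is integrable against every Gaussian law, so we may differentiate under the integral. With $Z'$ denoting all variables other than $Z_i$, we get
$$a_k(\pi):=\frac{\|\nabla^kp\|_F}{p}\le\mathbb E\Big[\|Z_j\|^k\,\big\|\mathbb E[H_k(Z_i)\mid\pi,Z']\big\|_F\ \Big|\ \pi\Big]. \tag{7}$$

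Apply the max-information bound for each fixed $Z'$, with $\varepsilon'=du^{-10}/n$. We have $\varepsilon\le\varepsilon'\le1/2$ and $n\varepsilon'^2=d\varepsilon u\ge u$. So we may take $K\ge2$ with $nK\le Cd^2u^{-20}$. We also get $\beta\le d^{-C_3L}$ for any fixed $C_3$, provided the constant in the theorem is large. This uses $L\le\sqrt u$ and $u\ge\log^3d$.

Let $f$ be the density of $Z_i$ given $(\pi,Z')$, relative to the standard Gaussian law $\gamma$. Split it as $f_1=\min\{f,e^K\}$ and $f_2=f-f_1$. Then $\mathbb E\int f_2\,d\gamma\le\beta$. For a tensor $T$ of norm one, Hölder's inequality with exponent $K$ and hypercontractivity give
$$\int f_1\langle T,H_k\rangle\,d\gamma\le e\,K^{k/2}\sqrt{k!}\le e\,(Kk)^{k/2}.$$
For $1\le k\le l$, put $s=2l/k$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\Big(\|Z_j\|^k\!\int f_2\|H_k\|_F\,d\gamma\Big)^{s}\le\sqrt\beta\,\Big(\mathbb E\,\|Z_j\|^{4l}\|H_k(Z_i)\|_F^{2s}\Big)^{1/2}\le\sqrt\beta\,d^{Cl}\le1 .$$
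Also $\mathbb E\|Z_j\|^{2l}\le(Cn)^l$, since $m,l\le n$. Inserting these bounds in (7) yields $\mathbb E\,a_k^{2l/k}\le(CnKL)^l$.

The chain rule gives $\|\nabla^l\sqrt p\|_F\le l^l\sqrt p\,\max_{k\le l}a_k^{l/k}$, because there are at most $l^l$ ordered set partitions of $l$ elements. The left side of the lemma is therefore at most $(CL^{3/2}\sqrt{nK})^l\le(du^{-8})^l$. □

### E.3 Frequencies decay away from the diagonal

Let $F(g,\pi)=\sqrt{\mu(g)p_g(\pi)}$, a unit vector in $L^2(dg\,d\pi)$. The right translations $(U_hF)(g,\pi)=F(gh,\pi)$ form a unitary representation of $N$. For fixed $i>j$ the shears $E_{ij}(Y)$ commute. The spectral theorem gives
$$U_{E_{ij}(Y)}=e^{\mathrm i\langle Y,\Xi_{ij}\rangle},$$
where $\Xi_{ij}$ is an $m\times m$ array of commuting self-adjoint operators. Define
$$s_r:=u^{-3-2r},\qquad \tau_r:=\max_{i-j=r}\big\|\mathbf 1\{\|\Xi_{ij}\|_F>ms_r\}\,F\big\| .$$

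**Lemma 4.** $\tau_1\le2u^{-L}$.

*Proof.* Let $i=j+1$. Along a coset $gE_{ij}(Y)$, block column $j$ changes by block column $i$ times $Y$, and all other columns stay fixed. So on this coset $\mu$ is Gaussian in $Y$, and each column of $Y$ has precision matrix
$$\Gamma=\sum_{k\ge i}d^{-4(k-j)}g_{ki}^\top g_{ki}.$$
With probability $1-e^{-cd}$ under $\mu$, we have $\operatorname{tr}\Gamma\le d^{-2}$. The normalized squared Fourier transform of $\sqrt\mu$ on the coset is a centered Gaussian density with column covariance $\Gamma/4$. Hence $F_0:=\mathbf 1\{\|\Xi_{ij}\|_F\le1\}\sqrt\mu$ satisfies $\|F_0-\sqrt\mu\|\le e^{-cd}$.

Put $F'=F_0\sqrt p$. Then $\|F'-F\|\le e^{-cd}$. Every derivative tensor of $F_0$ along the shear has $L^2$ norm at most one. Lemma 3 and the Leibniz rule give
$$\big\|\,\|\Xi_{ij}\|_F^L\,F'\big\|=\|\nabla^LF'\|\le(1+du^{-8})^L .$$
Since $ms_1\ge du^{-6}$, Markov's inequality gives $\tau_1\le u^{-L}+e^{-cd}$. □

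**Lemma 5 (Uncertainty principle).** $\tau_{r+r'}\le C(\tau_r+\tau_{r'}+e^{-cu})$.

*Proof.* Take $i>k>j$ with $i-k=r$ and $k-j=r'$. For unit vectors $a,b,w\in\mathbb R^m$, set
$$X=a^\top\Xi_{ik}w,\qquad Y=w^\top\Xi_{kj}b,\qquad Z=a^\top\Xi_{ij}b .$$
Multiplying the corresponding shears shows that $Z$ commutes with $X$ and $Y$, and that
$$e^{-\mathrm itY}Xe^{\mathrm itY}=X+tZ .$$

Put $\alpha=us_r$, $\alpha'=us_{r'}$ and $t=1/(2\alpha')$. Define
$$P=\mathbf 1\{|X|\le\alpha\},\qquad Q=\mathbf 1\{|Y|\le\alpha'\},\qquad G=\mathbf 1\{|Z|>6\alpha\alpha'\}F .$$
On the spectral support of $G$ we have $|tZ|>3\alpha$. There, $|X|\le\alpha$ and $|X+tZ|\le\alpha$ cannot both hold, so $Pe^{\mathrm itY}PG=0$. It follows that
$$|\langle G,e^{\mathrm itY}G\rangle|\le2\|G\|\,\|(1-P)G\| .$$
On the other hand, $\|(e^{\mathrm itY}-1)G\|\le\frac12\|G\|+2\|(1-Q)G\|$. The projection defining $G$ commutes with $P$ and $Q$, so the two inequalities give
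$$\|G\|\le4\|(1-P)F\|+4\|(1-Q)F\| . \tag{8}$$

Now let $a,b,w$ be independent and uniform. For a fixed matrix $\Xi$, the variable $a^\top\Xi b$ has $L^2$ norm $\|\Xi\|_F/m$. By hypercontractivity its $L^q$ norm is at most $Cq\|\Xi\|_F/m$. The moment bound and the Paley–Zygmund inequality give
$$\Pr\big(|a^\top\Xi b|>u\|\Xi\|_F/m\big)\le Ce^{-cu},\qquad \Pr\big(|a^\top\Xi b|\ge\|\Xi\|_F/(2m)\big)\ge c .$$

Integrate these bounds against the spectral measures of $F$ for $\Xi_{ik}$, $\Xi_{kj}$ and $\Xi_{ij}$. The first gives
$$\mathbb E\|(1-P)F\|^2\le\tau_r^2+Ce^{-cu},\qquad \mathbb E\|(1-Q)F\|^2\le\tau_{r'}^2+Ce^{-cu}.$$
Since $s_{r+r'}\ge12\alpha\alpha'$, the second gives
$$\mathbb E\|G\|^2\ge c\,\big\|\mathbf 1\{\|\Xi_{ij}\|_F>ms_{r+r'}\}F\big\|^2 .$$
Squaring and averaging (8) proves the lemma. □

**Lemma 6.** *Let $r=i-j\ge L$, and let $Y$ have independent centered Gaussian entries of variance at most $d^{4r/L}$. Then*
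$$\mathbb E_Y\big\|(U_{E_{ij}(Y)}-1)F\big\|\le d^Cu^{-L}.$$
*The same bound holds with $\sqrt\mu$ in place of $F$.*

*Proof.* Split $r$ repeatedly into nearly equal halves. Lemmas 4 and 5, with $e^{-cu}\le u^{-L}$, give $\tau_r\le(2r)^Cu^{-L}$. Since $u^L\ge d^2$, the variance is at most $u^{2r}$. The spectral theorem then gives
$$\mathbb E_Y\big\|(U_{E_{ij}(Y)}-1)F\big\|^2\le u^{2r}m^2s_r^2+4\tau_r^2\le d^Cu^{-2L}.$$
For $\sqrt\mu$, apply this bound to a mechanism with constant output. □

### E.4 Layered prior and conclusion

Return to the original numbering of the blocks. For $t=1,\dots,R+1$, let $N_t$ and $\mu_t$ be the group and density above for the blocks whose indices are multiples of $L^{t-1}$. Draw $g_t\sim\mu_t$ independently, and set
$$\theta_0=I,\qquad\theta_t=g_1\cdots g_t,\qquad\theta=\theta_{R+1}.$$

**Condition number.** Put $B_t=B/L^{t-1}$. Conjugation by a diagonal matrix of condition number $d^{2B_t}$ turns $g_t$ into $I+W_t$. The free entries of $W_t$ are standard Gaussian, and $W_t^{B_t+1}=0$. With probability $1-o(1)$ we have $\|W_t\|\le d$ for all $t$, and then $\|g_t^{\pm1}\|\le d^{4B_t}$.

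Since $\sum_tB_t\le2B$, the eigenvalues of $C_{xx}$ lie in $[d^{-16B},2d^{16B}]$. As $\kappa\ge d^{33B}$, a fixed rescaling of $x$ places the law in $\mathcal P_\kappa$.

**One message.** Fix $t\le R$ and condition on $\theta_{t-1}$, which we absorb into the mechanism. Write $\theta=\theta_{t-1}gh$, where $g=g_t$ and $h=g_{t+1}\cdots g_{R+1}$ are independent.

A unitriangular matrix is the product of the shears given by its blocks, taken in increasing order of columns. So $h$ is a product of at most $R(B+1)^2\le d$ shears. In the numbering of $N_t$, each joins blocks at some distance $r\ge L$ and has Gaussian entries of variance at most $d^{4r/L}$.

We have $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$. The triangle inequality, unitarity and Lemma 6 therefore give
$$\mathbb E\,\mathrm{TV}(p_g,p_{gh})\le\mathbb E_h\|(U_h-1)F\|+\mathbb E_h\|(U_h-1)\sqrt{\mu_t}\|\le d^Cu^{-L}.$$
By the choice of $L$, Lemma 2 applies with $\omega\le1/(100RM^2)$.

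**The last layer.** Let $w=\theta^\top\phi$, with blocks $w_0,\dots,w_B$. By (6),
$$\operatorname{corr}(\phi^\top x,\psi^\top y)\le\frac{|\langle w,v\rangle|}{\sqrt{\|w\|^2+\langle w,v\rangle^2}} .$$
Thus $\mathcal L\le1/10$ implies $|\langle w,v\rangle|\ge\|w\|/2>0$. In particular it implies the event
$$S=\{w_B\ne0,\ \|w_0\|\le2\|w_B\|\}.$$

The last layer is $g_{R+1}=E_{B0}(Y)$, where $Y$ has $N(0,d^4)$ entries. With $w'=\theta_R^\top\phi$, we have $w_B=w'_B$ and $w_0=w'_0+Y^\top w'_B$. When the data come from $\theta_R$, the matrix $Y$ is independent of $w'$. Given $w'$, the vector $w_0$ is then Gaussian with covariance $d^4\|w_B\|^2I$, so $S$ has probability at most $2/d^2$.

Lemma 2 now gives $0.9-o(1)\le2e/d^2+0.06$, a contradiction. □
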